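# Space versus Approximation for Dynamic Geometric Problems in the Plane

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A dynamic geometric stream is a sequence of insertions and deletions that defines a set $P$ of distinct points in $\{1\ldots\Delta\}^d$. An algorithm reads the sequence once and then estimates some cost associated with $P$. The model is due to Indyk [13]. We consider three of the costs that he studied, under any $l_p$ norm:

- Minimum Spanning Tree (MST): the least length of a tree with vertex set $P$.
- Minimum Weight Matching: the least length of a perfect matching of $P$, for $|P|$ even.
- Facility location: the minimum over $F\subseteq P$ of $f|F|+\sum_{p\in P}\mathrm{dist}(p,F)$, for a given $f>0$.

For constant $d$, Indyk obtained the factor $O(\log\Delta)$ for the first two problems and $O(\log^2\Delta)$ for the third, each with about $\log^2\Delta$ bits. Later work reduced the factors for MST and facility location, within polylogarithmic space. We ask how far the factor and the space can be reduced together.

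**Our results.** Let $\alpha$ be the approximation factor. Throughout the paper,

$$L=\log_2\Delta,\qquad 1+\Delta^{-1/50}\le\alpha\le L,\qquad \epsilon=\min(\alpha-1,1),\qquad \lambda=\log_2(L/\epsilon).$$

Our bounds are expressed in terms of

$$\Psi=\frac{\alpha}{(\alpha-1)^2}\,\log^2\Delta .$$

We prove that all three problems need $\Omega(\Psi/\lambda)$ bits. For MST in the plane, this is tight up to $\lambda^{O(1)}$ over the whole range of $\alpha$. Up to such factors, the space complexity is therefore $\epsilon^{-2}\log^2\Delta$ for the factor $1+\epsilon$, and $\log^2\Delta/\alpha$ for $2\le\alpha\le\log\Delta$.

| Problem | Lower bound ($d\ge2$) | Upper bound ($d=2$) |
|---|---|---|
| MST | $\Omega(\Psi/\lambda)$ | $O(\lambda^8\Psi)$ |
| Matching | $\Omega(\Psi/\lambda)$, even without deletions | $O(L\log L)$, for the factor $O(L)$ only |
| Facility location | $\Omega(\Psi/\lambda)$, for a suitable $f$ | $O(\lambda^2\Psi)$, for $\alpha$ above an absolute constant |

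*Figure 1: Bits of memory for one-pass randomized algorithms.*

Two consequences show how far the bounds of [13] can be improved.

- Every constant-factor algorithm for any of the three problems needs $\Omega(\log^2\Delta/\log\log\Delta)$ bits. This is nearly the space used in [13].
- With $L(\log L)^{O(1)}$ bits, little more than is needed to store one point, no factor below $L/(\log L)^{O(1)}$ is possible. In the plane, the factor $O(L)$ is attained in such space for all three problems.

We do not prove tightness for matching at smaller factors, for facility location at factors close to 1, or for $d\ge3$.

**Our techniques.** The lower bounds come from one counting problem on a forest, which we call TIP-COUNT. We draw each node as a dotted line, with denser dots at greater depth. The lines along a root-to-leaf path together cost about as much as one line, while the lines of $q$ siblings cost $q$ times as much. A sketch must therefore hold information about the children of the last node of any path, beyond what it holds about the path. By submodularity, one child accounts for a $1/q$ share of this information, and we extend the path to that child. Each path has about $L/\lambda$ steps, and we build about $L$ paths of doubling cost.

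The MST algorithm samples quadtree cells and recovers a coarse picture of each sampled cell. The difficulty is that a curve occupies cells on all $L$ levels. If each level added its own rounding error to the variance, we would lose a factor of $L$. We split the MST weight into nonnegative contributions of cells, and estimate each one from below at doubling resolutions. A packing argument shows that the total variance is free of this factor.

**Previous work.** Frahling, Indyk and Sohler [9] gave a $(1+\epsilon)$-approximation of the MST weight with $(\log\Delta/\epsilon)^{O(d)}$ bits. For facility location, polylogarithmic space gives a constant factor in fixed dimension [18], and $1+\epsilon$ for fixed $\epsilon$ in the plane [8].

The lower bounds for these problems in [3, 4, 7] rely on growing dimension. For clustering costs, [5] proves $\Omega(\log^2 n)$ bounds, either in growing dimension with correctness at all times, or for algorithms based on a weighted sample. We know of no earlier $\omega(\log\Delta)$ bound for a constant-factor approximation of any of our three problems in fixed dimension.

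Several ingredients are borrowed.

- Blocks of geometrically growing weight are used in the turnstile lower bounds of [16]. Our case of small $\epsilon$ is a form of the one-way Gap-Hamming bound (see [14]).
- Submodularity of entropy is classical [10]. Marginal gains of a set function also appear in a recent lower bound for high-dimensional diameter [12].
- Estimating the MST weight by counting components is from [2, 9]. Our cell contributions are increments of a boundary functional in the sense of [20].
- Their stability is proved as for persistence diagrams [6]. Sampling differences between resolutions is the multilevel Monte Carlo method [11]. The packing argument is in the spirit of [15].

## 2. PRELIMINARIES

An $\alpha$-approximation algorithm outputs, at the end of the stream, a number in $[\mathrm{OPT},\alpha\,\mathrm{OPT}]$ with probability at least $2/3$. Its space is the number of bits kept between updates. Running time is not restricted. Random bits are free in the lower bounds and are charged in the upper bounds. Lower bounds for the plane hold for every $d\ge 2$, so we work in the plane.

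We take $\Delta$ to be a sufficiently large power of two and put $\gamma=\epsilon/16$. The norm satisfies $\|\cdot\|_\infty\le\|\cdot\|\le\|\cdot\|_1$. Grid cells are half-open, and $3c$ is the $3\times3$ block of cells centered at the cell $c$. Our algorithms store $|P|$, so they may assume $|P|\ge2$. Entropy is measured in nats.

FACT 1. *A connected finite union of segments of Euclidean length $\Lambda$ meets at most $8\Lambda/r+4$ cells of a grid of side $r$.*

To see this, traverse the set by a walk of length $2\Lambda$ and cut the walk into pieces of length at most $r$. Each piece meets at most four cells.

**Recovering patterns.** The following version of sparse recovery does not return the names of rows, and so avoids paying $L$ bits per entry. Counters are reduced modulo a small random prime, as in [17].

LEMMA 1. *Let $k,N\le(L/\epsilon)^{O(1)}$. An array with $\Delta^{O(1)}$ rows and $N$ columns receives additive updates. Its final entries are nonnegative integers with sum at most $\Delta^{O(1)}$. With $O(k\lambda)$ bits and a seed of $O(L)$ bits, one can do the following with probability $0.99$: report* OVERFLOW *if more than $k$ entries are nonzero, and otherwise report the multiset of supports of the nonzero rows.*

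**Proof:** Hash the rows pairwise independently into $C(k+1)^2$ buckets, for a large constant $C$, and add up the rows in each bucket. This gives a vector $z$ of length $N'=C(k+1)^2N$. Choose a random prime $p$ among the first $C(k+1)L$ primes above $1000N'$, and a random $\zeta\in\mathbb F_p$. Then $\log p=O(\lambda)$. Modulo $p$, maintain $\sum_i z_i\zeta^i$ and the power sums $\sum_i z_i\,i^e$ for $0\le e<2k$.

Fix $k+1$ nonzero entries of the array, or all of them if there are fewer. The corresponding entries of $z$ are positive and have $O(L)$ prime factors each. With probability $0.995$, the rows involved fall into distinct buckets and $p$ divides none of these entries of $z$. In the overflow case, $z\bmod p$ then has more than $k$ nonzero entries. In the other case it has the required row supports.

Since Vandermonde matrices are nonsingular, at most one vector with at most $k$ nonzero entries has the stored power sums. We report its row supports if it exists and agrees with the stored value at $\zeta$. Otherwise we report OVERFLOW. A wrong vector agrees with probability at most $N'/p<0.001$. □

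**Guessing the cost.** We run one procedure for each power of two $G$, up to a known bound $\Delta^{O(1)}$ on the cost. Different guesses may share their seeds.

LEMMA 2. *Let $\varphi\ge1$ be the quantity to estimate, and let $A\ge1$. Suppose that for each guess $G\ge\varphi$, with probability $0.9$, the procedure either returns a number within $\gamma G$ of $\varphi$, or returns $\infty$ and $G<A\varphi$. Then $O(\lambda)$ independent repetitions give a $\max(A,8)$-approximation of $\varphi$. If $A=1$, they give a $(1+\epsilon)$-approximation.*

**Proof:** Let $Z_G$ be the median answer for $G$. With probability $2/3$, every $G\ge\varphi$ has $Z_G\ge\varphi-\gamma G$, and every $G\ge A\varphi$ has $Z_G\le\varphi+\gamma G$.

Take the largest $G$ with $Z_G\ge G/4$. The guess in $[\varphi,2\varphi)$ satisfies this inequality, and no guess of at least $\max(A,8)\varphi$ does. Thus $G$ is the first approximation. If $A=1$, then $G<8\varphi$, so $Z_G+\gamma G$ lies in $[\varphi,(1+16\gamma)\varphi]$. □

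## 3. MINIMUM SPANNING TREE

We first prove the lower bound, in a form that Sections 4 and 5 will reuse. We then give the algorithm.

### 3.1 Lower bound

**Tip Count.** The problem has integer parameters $J,g,q,m\ge1$ and $h\ge3$. A forest has *layers* $j=0\ldots J-1$. Each layer consists of $g$ complete $(q+1)$-ary trees of depth $h$. The last child of a node is its *spare* child.

The stream adds and removes pairs $(u,a)$, where $u$ is a non-root node and $1\le a\le m$. A node is *active* if it occurs in a current pair. An active node with no active proper descendant is a *tip*. A tip in layer $j$ has weight $2^j$, and the goal is to estimate the total weight $TC$ of the tips. It is promised that at the end some node is active, and that each tip occurs in exactly one pair.

LEMMA 3. *For every $\beta>1$ there are $g=O(1+(\beta-1)^{-2})$ and $q,m=O(\beta)$ such that, for all $J$ and $h$, a $\beta$-approximation of* TIP-COUNT *needs $\Omega(Jh\beta/(\beta-1)^2)$ bits. This holds even if no pair is added twice.*

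**Proof:** Taking a median of constantly many copies, we may assume that the algorithm errs with probability at most $10^{-3}$. Let $s$ be its space.

Let $U$ be the set of nodes of depths $1\ldots h-1$ that are not spare children. Draw independent integers $X_u$, $u\in U$, from a distribution given below. The first part of the stream adds $(u,a)$ for all $a\le X_u$. Let $M$ be the resulting memory state. Let $\omega$ be all the randomness of the algorithm, with separate fresh coins for the two parts of the stream. For $S\subseteq U$ define

$$\Phi(S)=H(M\mid X_{U\setminus S},\omega),\qquad\text{so that } 0\le\Phi(S)\le s .$$

For disjoint $S,T$, put $V=(M,X_{U\setminus(S\cup T)},\omega)$. By independence, $\Phi(S\cup T)-\Phi(S)=I(V;X_T)$. If $T$ is partitioned into $T_1\ldots T_q$, the chain rule gives

$$I(V;X_T)\le\sum_{a=1}^q I(V,X_{T\setminus T_a};X_{T_a})=\sum_{a=1}^q\big(\Phi(S\cup T_a)-\Phi(S)\big).\tag{1}$$

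We grow $S$ from the empty set in stages $(j,i)$, where $0\le j<J$ and $0\le i\le h-2$. At stage $(j,i)$, each tree in layers $0\ldots j$ has one chosen path from its root, and $S$ consists of the non-root nodes of these paths. The paths end at depth $i$ in layer $j$, and at depth $h-1$ in earlier layers. For $a\le q$, let $T_a$ consist of the $a$-th children of the $g$ path ends in layer $j$. Let $T=\bigcup_aT_a$.

We will show that $I(V;X_T)=\Omega(g)$ at every stage. By (1), adding some $T_a$ to $S$ then increases $\Phi$ by $\Omega(g/q)$, and it brings us to the next stage. Hence $s=\Omega(Jhg/q)$, which is the required bound for the parameters below.

Knowing $V$, one can continue the stream as follows. Remove all pairs of nodes in $U\setminus(S\cup T)$, and add $(v,1)$ for the spare child $v$ of every path end. Now no node of $S$ is a tip. The tips are the active nodes of $T$ and the new spare children. The latter have total weight $W=g(2^{j+1}-1)$.

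*Case 1: $\beta>1+1/60$.* Take $g=1$, $q=\lceil2\beta\rceil$ and $m=6q$, with $X_u$ uniform in $\{1\ldots m\}$. Given $y\in\{0\ldots m\}^T$, continue by removing $(u,a)$ for all $u\in T$ and $a\le y_u$. Accept if the output is at most $\beta W$. This test is a function of $(V,y)$. Where the algorithm's behavior is undefined, we fix it arbitrarily.

For $y=X_T$ we have $TC=W$. For $y=X_T-\mathbf 1$, each node of $T$ keeps one pair, and $TC=W+q2^j>\beta W$. Both streams are legal, so the acceptance probabilities differ by at least $1/3$.

Replace $X_T$ in the argument $y$ by an independent copy $X'$. By Pinsker's inequality, each acceptance probability changes by at most $\sqrt{I(V;X_T)/2}$. The laws of $X'$ and $X'-\mathbf 1$ have total variation distance at most $q/m=1/6$. Therefore $I(V;X_T)\ge1/72$.

*Case 2: $\beta\le1+1/60$.* Take $q=m=1$ and $g=\lfloor(60(\beta-1))^{-2}\rfloor$, with $X_u$ uniform in $\{0,1\}$. Given $y\in\{0,1\}^T$, activate the spare child of each $u\in T$ with $y_u=1$. Then

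$$TC=W+2^j|X_T\vee y|\le3g2^j .$$

Let $y$ be uniform, and put $\sigma=2y-\mathbf 1$ and $\xi=\mathbf 1-2X_T$. We have

$$\langle\xi,\sigma\rangle=2\big(|X_T\vee y|-|X_T\vee(\mathbf 1-y)|\big)-\langle\mathbf 1,\sigma\rangle .$$

So the two continuations $y$ and $\mathbf 1-y$ estimate $\langle\xi,\sigma\rangle$ within $6(\beta-1)g\le\sqrt g/10$, except with probability $0.002$. Let $\chi(V,\sigma)$ be the sign of the estimate. The second and fourth moments give $E|\langle\xi,\sigma\rangle|\ge\sqrt{g/3}$. Using Cauchy–Schwarz on the failure event,

$$E[\chi\,\langle\xi,\sigma\rangle]\ge\sqrt{g/3}-\sqrt g/5-2\sqrt{0.002\,g}\ge\sqrt g/4 .$$

The vector $E_\sigma[\chi\sigma]$ depends only on $V$, and has Euclidean norm at most 1 by Bessel's inequality. Hence $E\|E[\xi\mid V]\|_2^2\ge g/16$. Independence and Pinsker's inequality give

$$I(V;X_T)\ge\sum_{u\in T}I(V;\xi_u)\ge\tfrac12E\|E[\xi\mid V]\|_2^2\ge g/32 .\qquad\square$$

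**Drawing the forest.** Set $\beta=2\alpha-1$, which is at least $\alpha(1+\gamma)/(1-\gamma)$. Take $g,q,m$ from Lemma 3. Let $B$ be the least power of two above $CgmqL/\gamma$, for a large constant $C$. Then $B=O((L/\epsilon)^3)$, so $\log B=O(\lambda)$ and $B\le\Delta^{1/14}$. Let $h$ be the largest integer with $2B^{4h+1}\le\Delta$, and put

$$J=h\log_2B,\qquad R=B^{3h+1},\qquad r_i=B^{3h-i},\qquad\theta=4(q+1)/B .$$

Then $h\ge3$, $h=\Omega(L/\lambda)$ and $J=\Theta(L)$. Each of $hm\theta$, $gm\theta$ and $gJ/B$ is at most $\gamma/100$. The bound of Lemma 3 becomes $\Omega(\Psi/\lambda)$.

To transfer this bound to a geometric problem, it suffices to represent pairs by disjoint point sets so that the cost is within $1\pm\gamma$ of a fixed multiple of $TC$. After rescaling, an $\alpha$-approximation of the cost is then a $\beta$-approximation of $TC$.

Write $r_u=r_i$ for a node $u$ of depth $i$. Give the roots the heights $2r_0,4r_0,\ldots,2gJr_0$. If $v$ is the $a$-th child of $u$, give it the height $y_v=y_u+2ar_v$. All heights are even and at most $\gamma R/10$. They have two further properties.

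- (a) If $v$ is a descendant of $u$, then $0\le y_v-y_u\le\theta r_u$.
- (b) If $v$ is neither $u$ nor a descendant of $u$, then $|y_v-y_u|\ge r_u$.

Property (a) follows by summing a geometric series. Property (b) is immediate if $v$ is an ancestor of $u$. Otherwise $u$ and $v$ lie in the subtrees of two siblings, or two roots, of some depth $i$ with $r_i\ge r_u$. These two nodes are at least $2r_i$ apart in height, and (a) finishes the argument.

For MST, represent a pair $(u,a)$ in layer $j$ by the *row*

$$\{(kr_u+a,\ y_u):0\le k<N_u\},\qquad N_u=2^jR/r_u .$$

The rows lie in $\{1\ldots\Delta\}^2$. They are disjoint, since $m\le\theta r_h$. Assign each active node that is not a tip to some tip below it.

CLAIM 1. *The MST weight is $(1\pm\gamma)R\cdot TC$.*

**Proof:** By (b) and the promise, each point in the row of a tip $u$ is at distance at least $r_u$ from every other point. Root a spanning tree, and charge each point the edge to its parent. The total is at least $\sum_{\text{tips}}N_ur_u-r_1=R\cdot TC-r_1$.

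For the upper bound, join consecutive points in each tip's row, at total cost at most $R\cdot TC$. If $v$ is assigned to a tip $u$ in layer $j$, each of its at most $mN_v$ points is within $\theta r_v+m\le2\theta r_v$ of a point of $u$. Attaching all points assigned to $u$ thus costs at most $2hm\theta\,2^jR$. Finally, join the leftmost points of the tips in order of height, at cost at most $\gamma R/10+m\cdot TC$. □

THEOREM 1. *For $1+\Delta^{-1/50}\le\alpha\le\log\Delta$, every one-pass $\alpha$-approximation algorithm for the MST weight of a dynamic stream in $\{1\ldots\Delta\}^2$, under any $l_p$ norm, uses $\Omega(\Psi/\lambda)$ bits.*

### 3.2 Algorithm

Let $\mu$ be the MST weight, so $1\le\mu\le\Delta^2$. In view of Lemma 2, fix a guess $G\ge\mu$. Let $\Gamma_t(Q)$ be the graph that joins points of $Q$ at distance at most $t$. Let $\kappa(t)$ be the number of components of $\Gamma_t(P)$. Exactly $\kappa(t)-1$ edges of the MST are longer than $t$, so

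$$\int_0^G\kappa(t)\,dt=\mu+G\le2G .\tag{2}$$

Put $\ell=\lceil3\lambda\rceil$. We use nested grids of sides $1,2,4,\ldots,2^\ell G$, shifted by $(\frac12,\frac12)$ plus a uniform integer vector in $[0,2^\ell G)^2$. There are $O(L)$ sides. Call the shift *good* if $P$ is farther than $G$ from all lines of the coarsest grid. Since $P$ has diameter at most $G$, this has probability $1-O(2^{-\ell})$.

**The contribution of a cell.** Let $c$ be a cell of side $w\ge2$. Its *cross* is the pair of segments that divides it into four children. Let $Q$ be a finite set in the interior of $c$. A component of $\Gamma_b(Q)$ is *inner* if it is farther than $b$ from the boundary of $c$. The inner components of $\Gamma_b(P\cap c)$ are also components of $\Gamma_b(P)$.

For $b<G$, let $\nu_Q(a,b)$ count the inner components of $\Gamma_b(Q)$ at distance at most $a$ from the cross. For $b\ge G$, set $\nu_Q(a,b)=0$. For $\eta\ge0$ define

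$$\delta_Q(\eta)=\int_0^\infty\nu_Q(t,t+\eta)\,dt,\qquad\delta_c=\delta_{P\cap c}.$$

CLAIM 2. *For a good shift, $\mu=|P|/2-G+\sum_c\delta_c(0)$, where the sum is over all cells of side at least 2.*

**Proof:** Let $t<G$, and let $\kappa_c(t)$ count the inner components of $\Gamma_t(P\cap c)$. Such a component is farther than $t$ from the cross exactly when it is an inner component of a child. Thus

$$\kappa_c(t)=\nu_{P\cap c}(t,t)+\sum_{c'\text{ child of }c}\kappa_{c'}(t).$$

Sum over all cells and integrate over $[0,G)$. On the coarsest level all components are inner. A nonempty unit cell has its point at the center, and contributes $1/2$. Now apply (2). □

It is useful to describe $\delta_Q$ by intervals. Order the points $p\in Q$ by their distance $a_p$ from the cross, breaking ties arbitrarily. Let $b_p$ be the least $b$ such that $b\ge G$, or the component of $p$ in $\Gamma_b(Q)$ is not inner, or this component contains an earlier point. Counting each component by its first point gives $\nu_Q(a,b)=|\{p:a_p\le a,\ b<b_p\}|$. Therefore

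$$\delta_Q(\eta)=\sum_{p\in Q}\max(0,\ b_p-a_p-\eta).\tag{3}$$

We call the nonempty intervals $[a_p,b_p)$ *bars*. Note that $b_p\le\min(G,w/2)$.

CLAIM 3. *If $Q$ and $Q'$ have Hausdorff distance at most $r$, then $\delta_{Q'}(\eta+3r)\le\delta_Q(\eta)$.*

**Proof:** It suffices to show that $\nu_{Q'}(a,b+2r)\le\nu_Q(a+r,b)$, and then integrate with $a=t$ and $b=t+r+\eta$.

Take a component $C'$ counted on the left, and a point of it within $a$ of the cross. Choose $p\in Q$ within $r$ of that point, and let $C$ be the component of $p$ in $\Gamma_b(Q)$. Following paths in $C$ shows that every point of $Q'$ within $r$ of $C$ belongs to $C'$. Hence $C$ is inner, and $C$ determines $C'$. Also, $C$ is within $a+r$ of the cross. □

**Rounding.** For $j=0\ldots\ell$, cut $c$ into $4^j$ squares of side $r=r(c,j)=w/2^j$. Let $Q_j$ be the set of centers of the squares that meet $P$. Define

$$e_j(c)=\delta_{Q_j}(4r),\qquad D_j(c)=e_j(c)-e_{j-1}(c)\quad(j\ge1).$$

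Since $e_0(c)=0$, we have $\sum_{j=1}^{\ell} D_j(c)=e_\ell(c)$. The number $D_j(c)$ is determined by $w$, $j$ and the pattern of nonempty squares. It does not depend on the position of $c$, and it is zero for an empty cell.

Applying Claim 3 in both directions gives $\delta_c(7r)\le e_j(c)\le\delta_c(r)$. Both $e_j(c)$ and $e_{j-1}(c)$ thus lie in $[\delta_c(14r),\delta_c(r)]$. By (3),

$$|D_j(c)|\le13r\cdot|\{\text{bars of }P\cap c\text{ longer than }r\}| .\tag{4}$$

From now on, $\tau$ ranges over the powers of two in $[1/2,G)$. Let $Y(c,\tau)$ count the components of $\Gamma_\tau(P)$ that are contained in $c$ and come within $2\tau$ of its cross.

Every bar of $P\cap c$ has $a_p\ge1/2$, so $\tau<b_p\le2\tau$ for one such $\tau<w$. There are at most $Y(c,\tau)$ bars for a given $\tau$. Indeed, their points are the first points of distinct inner components of $\Gamma_\tau(P\cap c)$, and they satisfy $a_p<2\tau$.

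A component of $l_\infty$ diameter at most $x$ can be counted in a cell of side $w$ only if it comes within $2\tau$ of a line of the grid of side $w/2$. Over the random shift,

$$\Pr[\text{it is counted in some cell of side }w]=O((x+\tau)/w).\tag{5}$$

CLAIM 4. *The nonnegative quantity $\sum_c(\delta_c(0)-e_\ell(c))$ has expectation $O(L\ell2^{-\ell}G)$.*

**Proof:** The diameters of the components of $\Gamma_\tau(P)$ sum to at most $\mu$, and $\tau\kappa(\tau)\le2G$ by (2). By (5), the sum of $Y(c,\tau)$ over the cells of side $w$ has expectation $O(G/w)$.

Put $\eta=7w2^{-\ell}$. By (3),

$$\delta_c(0)-e_\ell(c)\le\delta_c(0)-\delta_c(\eta)\le\sum_{\tau<w}\min(2\tau,\eta)\,Y(c,\tau).$$

Since $\sum_{\tau<w}\min(2\tau,\eta)=O(\ell\eta)$, each of the $O(L)$ sides contributes $O(\ell2^{-\ell}G)$. □

**Bounding the variance.** The *size* of a component of $\Gamma_\tau(P)$ is the least power of two $x\ge\tau$ that is at least its $l_\infty$ diameter. Its *home* is the cell of side $x$, in fixed unshifted nested grids, that contains its lexicographically first point. A component is *crowded* if more than 3000 components of $\Gamma_\tau(P)$ have the same home. These notions do not depend on the shift.

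No cell of side $\tau/2$ meets two components. In particular, components of size $\tau$ are never crowded. The next claim bounds the crowded components on all scales at once.

CLAIM 5. *Fix $i\ge1$. Summed over all $\tau$, the total size of the crowded components of $\Gamma_\tau(P)$ of size $2^i\tau$ is $O(i\mu)$.*

**Proof:** Let $P_r$ consist of the lexicographically first point of $P$ in each nonempty unshifted cell of side $r$. Let $\mathrm{St}(r)$ be the length of a shortest Euclidean Steiner tree of $P_r$. Since $P_{2r}\subseteq P_r$, we have $\mathrm{St}(2r)\le\mathrm{St}(r)\le2\mu$.

Fix $\tau$, put $x=2^i\tau$, and take a shortest Steiner tree of $P_{\tau/2}$. Let $H$ be a cell of side $x$ that is home to $n>3000$ components. Each of them lies in $3H$, has $l_\infty$ diameter above $x/2$, and is connected by steps of length at most $\tau$. Each therefore meets at least $x/(2\tau)$ cells of side $\tau/2$. So $P_{\tau/2}$ has at least $nx/(2\tau)$ points in $3H$, all in distinct cells.

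Let $\Lambda$ be the length of the tree in the interior of $3H$. Adding the boundary of $3H$ and at most one more segment makes this part connected, with length at most $\Lambda+15x$. Fact 1 gives $\Lambda\ge nx/32-16x$.

Now delete the part of the tree in the interior of $3H$. Add the boundary of $3H$, and join to it the at most nine points of $P_x$ in $3H$. The additions have length at most $26x$. The result is connected and contains $P_x$, and we have saved at least $nx/32-42x\ge nx/64$.

This replacement can be made simultaneously for all such homes whose grid indices agree modulo 4, because their blocks have disjoint closures. Taking the best of the 16 classes, the total size of the crowded components of size $x$ is at most

$$1024\,\big(\mathrm{St}(\tau/2)-\mathrm{St}(2^i\tau)\big).$$

The sum over $\tau$ telescopes to at most $2048(i+1)\mu$. □

CLAIM 6. *The sum $\mathcal V=\sum_c\sum_{j=1}^\ell D_j(c)^2/r(c,j)$ has expectation $O(\ell^5G)$.*

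**Proof:** A bar longer than $r$ belongs to a scale $\tau$ with $r\le\tau<w$, and there are at most $\ell$ such scales. Apply (4) and Cauchy–Schwarz, and sum the geometric series in $r$. This gives

$$\mathcal V=O(\ell)\sum_w\ \sum_{w2^{-\ell}\le\tau<w}\ \sum_{c\text{ of side }w}\tau\,Y(c,\tau)^2 .$$

Fix $w$ and $\tau$. Write $Y(c,\tau)=Y_*(c)+\sum_xY_x(c)$, where $Y_*$ counts the crowded components and $Y_x$ counts the other components of size $x$. Since $\tau\le x\le w$, there are $O(\ell)$ terms.

A component counted by $Y_x(c)$ has its home within $O(x)$ of the cross, so $Y_x(c)=O(w/x)$. By (5), each component of size $x$ is counted with probability $O(x/w)$. Hence

$$E\sum_c\sum_x\tau\,Y_x(c)^2=O(\tau\kappa(\tau)).$$

Next, $Y_*(c)=O(w/\tau)$, because the counted components meet distinct cells of side $\tau/2$ within $2\tau$ of the cross. Let $K_\tau$ be the total size of the crowded components of $\Gamma_\tau(P)$ of size at most $2^\ell\tau$. By (5),

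$$E\sum_c\tau\,Y_*(c)^2=O(K_\tau).$$

By Cauchy–Schwarz, $E\sum_c\tau Y(c,\tau)^2=O(\ell)(\tau\kappa(\tau)+K_\tau)$. Each $\tau$ occurs with at most $\ell$ sides $w$. Finally, $\sum_\tau\tau\kappa(\tau)\le4G$ by (2), and $\sum_\tau K_\tau=O(\ell^2\mu)$ by Claim 5. □

**The sketch.** Let $K$ be a power of two of order $\ell^5/\gamma^2$, with a large constant. Sample the pairs $(c,j)$, $1\le j\le\ell$, pairwise independently with probabilities $\pi(c,j)=\min(1,Kr(c,j)/G)$. Our estimate is

$$Z=|P|/2-G+\sum_{(c,j)\text{ sampled}}D_j(c)/\pi(c,j).$$

Given the shift, $Z$ has mean $|P|/2-G+\sum_ce_\ell(c)$ and variance at most $G\mathcal V/K$. Since $L\ell2^{-\ell}=o(\gamma)$, Claims 2 and 4 and Markov's inequality put this mean within $\gamma G/2$ of $\mu$ with probability $0.99$. By Claim 6 and Chebyshev's inequality, $Z$ is within $\gamma G/2$ of this mean with probability $0.99$.

To compute $Z$, apply Lemma 1 to an array with one row for each sampled pair $(c,j)$. The columns are indexed by $w$, $j$ and the position of a square within its cell. The entries count the points of $P$ in the squares. The support of a nonzero row determines its term in $Z$. On OVERFLOW we return $\infty$.

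By Fact 1, at most $16\mu/r+4$ squares of side $r$ are nonempty. The expected number of nonzero entries is therefore at most

$$\sum_{w,j}\min(1,Kr/G)\,(16\mu/r+4)=O(KL\ell\mu/G+\ell^2),$$

where $r=w/2^j$. For the last term we used $w\le2^\ell G$ and $\log K=O(\ell)$.

Set $A=\alpha$ if $\alpha\ge8$, and $A=1$ otherwise. Choose the capacity $k$ in Lemma 1 to be a large constant times $KL\ell/A$, which is at least $\ell^2$. For $G\ge A\mu$, it is exceeded with probability at most $0.01$. So Lemma 2 applies, and gives an $\alpha$-approximation.

There are $O(L)$ guesses and $O(\lambda)$ repetitions, each with $O(k\lambda)$ bits. In one repetition, all guesses share $O(L)$ random bits for the shift and the hash functions. The total is $O(\lambda^8L^2/(A\epsilon^2))=O(\lambda^8\Psi)$.

THEOREM 2. *For $1+\Delta^{-1/50}\le\alpha\le\log\Delta$, there is a one-pass $\alpha$-approximation algorithm for the MST weight of a dynamic stream in $\{1\ldots\Delta\}^2$, under any $l_p$ norm, that uses $O(\lambda^8\Psi)$ bits.*

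## 4. MATCHING

In this section we show that the rows of Section 3.1 are also hard for matching, and that deletions can be dispensed with. Every $N_u$ is even, so a perfect matching exists.

CLAIM 7. *The matching cost lies between $R\cdot TC/2$ and $(1+\gamma/2)R\cdot TC/2$.*

**Proof:** Charge each point half of its matching edge. A point of a tip $u$ pays at least $r_u/2$, which gives the lower bound.

For the upper bound, consider a tip $u$ in layer $j$ together with the nodes assigned to it. They have an even number of points, at most $(1+2m/B)N_u$. Sort these points by first coordinate and match them in consecutive pairs. Each edge has horizontal extent at most $r_u$. By (a), the vertical extents sum to at most $hm\theta\,2^jR$. The cost is thus at most $(1+2m/B+2hm\theta)\,2^jR/2$. □

**Removing deletions.** Replace the deletion of a point $p$ by the insertion of its *twin* $p+(0,1)$. All heights are even and no pair is added twice, so the points remain distinct. The number of twins is at most the number of points in all rows. Since $2^J=B^h$, this is at most

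$$g2^J\cdot2m(q+1)^hB^{h+1}=2gmR\left(\frac{q+1}{B}\right)^h\le\gamma R/100 .$$

The replacement changes the optimal cost by at most the number of twins. In one direction, match each deleted point to its twin. In the other, add these unit edges to an optimal matching of the new set. The union consists of cycles and of paths that pair up the points of the original final set, and we shortcut the paths. The new cost is therefore $(1\pm\gamma)R\cdot TC/2$, and Lemma 3 applies.

**The factor $O(L)$.** Let $m_i$ be the number of cells on level $i$ of a randomly shifted quadtree that contain an odd number of points. Indyk [13, Section 4] shows that $\varphi=|P|+\sum_i2^im_i$ is $\Omega(\mathrm{OPT})$ and has expectation $O(L)\cdot\mathrm{OPT}$. List each grid point once and each level-$i$ cell $2^i$ times. Then $\varphi$ is the number of odd coordinates of one count vector of length $\Delta^{O(1)}$.

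As in his ODD-COUNT algorithm, keep for each guess $G$ the parity of a sample of coordinates taken at rate $1/G$. Pairwise independence suffices. The parity is odd with probability at most $1/100$ if $G\ge100\varphi$. It is odd with probability at least $\varphi/G-(\varphi/G)^2\ge3/16$ if $2\varphi\le G<4\varphi$. So $O(\log L)$ repetitions determine $\varphi$ within a constant factor.

THEOREM 3. *For $1+\Delta^{-1/50}\le\alpha\le\log\Delta$, every one-pass $\alpha$-approximation algorithm for the minimum matching cost in $\{1\ldots\Delta\}^2$, under any $l_p$ norm, uses $\Omega(\Psi/\lambda)$ bits, even on streams without deletions. On dynamic streams, the factor $O(\log\Delta)$ is attainable with $O(\log\Delta\log\log\Delta)$ bits.*

## 5. FACILITY LOCATION

**Lower bound.** We keep the heights of Section 3.1 and set $f=R$. Let $n_u=4R/r_u$, and represent a pair $(u,a)$ in layer $j$ by

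$$\{(kR+(a-1)n_u+b,\ y_u):0\le k<2^j,\ 1\le b\le n_u\}.$$

The points with given $u$ and $k$ form a *cluster* with center $(kR,y_u)$. They are within $mn_u\le4mB^{h+1}\le\theta r_h$ of the center. The tips have $TC$ clusters in total.

CLAIM 8. *The facility location cost lies between $R\cdot TC$ and $(1+\gamma)R\cdot TC$.*

**Proof:** Around the center of each cluster of a tip $u$, take the open ball of radius $r_u/2$. These balls are disjoint by (b). If a ball contains a facility, charge it $f=R$. Otherwise, the points of its cluster pay at least $n_ur_u/4=R$.

For the upper bound, open one facility in each cluster of each tip $u$. Let $v$ be $u$ or a node assigned to $u$. The points of the corresponding cluster of $v$ are within $2\theta r_v$ of that facility, and pay at most $mn_v\cdot2\theta r_v=8m\theta R$. There are at most $h$ such nodes $v$. □

Lemma 3 now gives the bound $\Omega(\Psi/\lambda)$.

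**Algorithm.** If $f<1$, then $\mathrm{OPT}=f|P|$. If $f>2\Delta^3$, then $f\le\mathrm{OPT}\le2f$. At the loss of a factor 2, we may therefore assume that $f$ is a power of two in $[1,2\Delta^3]$. We use the radii of Mettu and Plaxton [19], combined with subsampling of points as in [7, 13].

FACT 2 ([1]). *Define $\rho_p$ by $\sum_{p'\in P}\max(0,\rho_p-\|p-p'\|)=f$. Then $\sum_{p\in P}\rho_p=\Theta(\mathrm{OPT})$.*

The definition gives $1\le\rho_p\le f$. It also shows that at least $f/\rho_p$ points lie within $\rho_p$ of $p$, and that at most $2f/\rho_p$ lie within $\rho_p/2$.

Take fixed grids whose sides $w$ are the powers of two in $[1/16,f]$. A *trial* for a cell $c$ of side $w$ draws two independent samples of $\{1\ldots\Delta\}^2$, each 4-wise independent with rate $w/f$. It counts the points of $P\cap c$ in the first sample, and the points of $P\cap3c$ in the second. It *succeeds* if the first count is positive and the second is zero. Let $\pi_c$ be the probability of success.

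CLAIM 9. $f\sum_c\pi_c=\Theta(\mathrm{OPT})$.

**Proof:** We have $\pi_c\le\sum_{p\in P\cap c}(w/f)\Pr[\text{second count}=0]$. If $p\in c$ and $w\ge\rho_p$, the second count has mean at least $w/\rho_p\ge1$. By the fourth moment bound, it vanishes with probability at most $4(\rho_p/w)^2$. Summing over all $w$, the point $p$ contributes $O(\rho_p/f)$.

Conversely, for each $p$ take the cell $c\ni p$ of side $w\in(\rho_p/16,\rho_p/8]$. Then $3c$ lies within $\rho_p/2$ of $p$, so both counts have mean at most $1/4$. By inclusion–exclusion and Markov's inequality, $\pi_c\ge\frac38(w/f)|P\cap c|$. The share of $p$ in this bound is $\Omega(\rho_p/f)$. Now apply Fact 2. □

Choose a constant $C$ so that $\varphi=Cf\sum_c\pi_c$ lies between $\mathrm{OPT}$ and $O(\mathrm{OPT})$. In particular $\varphi\ge f$, so we only need guesses $G\ge f$. For each such guess, create a large constant number $K$ of trials per cell, and keep each trial with probability $f/G$. The $O(L)$ random bits of a trial, including this decision, are produced by a pairwise independent hash function of its name.

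Let $Z$ be $CG/K$ times the number of kept trials that succeed. Then $E[Z]=\varphi$ and $\mathrm{Var}(Z)\le CG\varphi/K$. For $G\ge\varphi$, we get $|Z-\varphi|\le G/16$ with probability $0.99$.

We compute $Z$ by Lemma 1, with one row of two counts per kept trial, and return $\infty$ on OVERFLOW. The expected number of nonzero entries is

$$O(f/G)\sum_c\min\big(1,(w/f)|P\cap3c|\big).$$

Fix $w$ and an optimal facility set $F$. Only $O(|F|)$ blocks $3c$ come within $w$ of $F$. In the other blocks every point pays at least $w$, and each point lies in nine blocks. Each side thus contributes $O(\mathrm{OPT}/f)$ to the sum, and the expectation is $O(L\varphi/G)$.

For $8\le A\le L$, capacity $k=O(L/A)$ therefore meets the hypothesis of Lemma 2 with $\gamma=1/16$. We obtain an $O(A)$-approximation with $O(\lambda^2L^2/A)$ bits.

THEOREM 4. *Consider facility location for dynamic streams in $\{1\ldots\Delta\}^2$, under any $l_p$ norm. For $1+\Delta^{-1/50}\le\alpha\le\log\Delta$, there is an opening cost $f$ for which every one-pass $\alpha$-approximation algorithm uses $\Omega(\Psi/\lambda)$ bits. There is also an absolute constant $\alpha_0$ such that, for $\alpha_0\le\alpha\le\log\Delta$ and every $f$, $O(\lambda^2\Psi)$ bits suffice.*
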